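\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\half}{\frac12}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rt}{r^{\mathrm{tan}}}
\newcommand{\gap}{\textsc{Gap}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal No-Regret Learning in Monotone Games\\ of Unknown Conditioning}
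\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uncoupled learning with gradient feedback in smooth monotone games. The accelerated optimistic gradient algorithm of Cai and Zheng has $\cO(\sqrt T)$ adversarial regret and an $\cO(1/T)$ last-iterate rate, but it need not be any faster on well-conditioned games. The optimistic gradient algorithm converges linearly under an error bound with condition number $\kappa$, but its guarantee is $\cO(\kappa^2\log\frac1\varepsilon)$ rounds, and its worst-case rate is $1/\sqrt T$. We give one uncoupled algorithm that keeps $\cO(\sqrt T)$ regret and the $\cO(1/T)$ rate and also adapts optimally to an \emph{unknown} error bound. Under a linear error bound, which holds in every zero-sum matrix or polymatrix game, $N$ players reach relative accuracy $\varepsilon\le 1/N$ in $\cO(\kappa\log\frac1\varepsilon)$ rounds and keep it in all later rounds. Under a H\"older error bound with exponent $\theta$, the rate is $\cO(T^{-1/(1-\theta)})$. We prove matching lower bounds for all uncoupled dynamics, and we show that linear update rules with predetermined coefficients cannot attain the optimal linear rate. The main new device ties each player to a moving anchor by a spring whose stiffness grows logarithmically as the spring shortens.
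\end{abstract}

\section{Introduction}

Suppose that $N$ players repeatedly play a smooth monotone game \citep{rosen}, a class that contains convex-concave games and zero-sum polymatrix games. Each player sees only the gradient of her own loss. She wants low regret whatever the others do. If everybody follows the same rule, the actions actually played should approach a Nash equilibrium quickly.

\citet{cz23} settled the worst case of this problem. Their accelerated optimistic gradient (AOG) algorithm has $\cO(\sqrt T)$ regret and an $\cO(1/T)$ last-iterate rate, and neither order can be improved over the whole class. Many games of interest, however, are much easier than the worst case. They satisfy an \emph{error bound}: the distance to the set of equilibria is at most $1/\mu$ times the residual. Every zero-sum matrix game does, for some $\mu>0$. AOG does not profit from this. Even in a strongly monotone game its residual need not be $o(1/T)$ (Remark~\ref{rem:aog}).

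Let $L$ be the smoothness constant and $\kappa=L/\mu$. The optimistic gradient (OG) algorithm does profit from an error bound, but its guarantee is $\cO(\kappa^2\log\frac1\varepsilon)$ rounds \citep{wei}. Centralized solvers for matrix games and linear programs obtain a linear dependence on their condition number by restarting \citep{gilpin,applegate,luyang}. To time the restarts one must either know $\mu$ or monitor a global quantity such as the duality gap. A player has access to neither. This leads to our question.
\begin{equation}\label{eq:question}\tag{*}
\parbox{0.8\textwidth}{\centering\emph{Can no-regret players, each seeing only her own gradients, converge at the optimal rate for the conditioning of their game without knowing that conditioning?}}
\end{equation}

\subsection{Our Contributions}

\paragraph{Main contribution.}
We answer \eqref{eq:question} affirmatively with the \emph{Elastic Anchor Optimistic Gradient} (EAOG) algorithm. Its inputs are those of the algorithm of \citet{cz23}: upper bounds $L$ and $D$ on the smoothness and the diameter. It has all of the following guarantees at once (Theorems~\ref{thm:regret} and~\ref{thm:main}).
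\begin{description}
\item[Optimal regret:] $\cO(\sqrt T)$ against an adversary.
\item[Optimal worst-case rate:] in self-play the residual in round $T$ is $\cO(LD/T)$, and it is $o(1/T)$ in each fixed game.
\item[Optimal H\"older rates:] under an error bound with exponent $\theta<1$ it is $\cO(T^{-1/(1-\theta)})$.
\item[Optimal linear rate:] under a linear error bound, and for $\varepsilon\le\frac12$, the play stays within distance $\varepsilon D$ of the set of equilibria from round
\[
\cO\Big(\kappa\Big(\log\tfrac1\varepsilon+\sqrt{\log N\,\log\tfrac1\varepsilon}\Big)\Big)
\]
onward. This is $\cO(\kappa\log\frac1\varepsilon)$ for two players, and for any $N$ when $\varepsilon\le1/N$.
\end{description}
The players are not told $\mu$, $\theta$ or $N$, and they do not communicate. To our knowledge these are the first uncoupled dynamics that attain either of the last two rates without knowing the error bound. The linear rate appears to be new even for two-player zero-sum matrix games. Table~\ref{tab:compare} compares the guarantees.

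\paragraph{Lower bounds.}
No uncoupled dynamics improve the exponents above, even if they are randomized and know the error bound (Theorem~\ref{thm:lower}). Moreover, a linear rule with predetermined coefficients loses a factor $\log K$ in the linear rate over condition numbers up to $K$ (Theorem~\ref{thm:linear}). So a better schedule of step sizes, anchor weights or restarts would not give our result.

\paragraph{Dynamic regret.}
Each player's dynamic regret remains $\cO(\log T)$ in general. Under a linear error bound it is $\cO(1+\log\kappa+\log\log (eN))$ for all $T$ (Theorem~\ref{thm:dynamic}).

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & All monotone games & H\"older error bound & Linear error bound\\
Algorithm & (residual) & (distance) & (rounds to distance $\varepsilon D$)\\
\midrule
OG & $T^{-1/2}$ & $T^{-\theta/(2-2\theta)}$ & $\kappa^2\log(1/\varepsilon)$\\
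AOG & $T^{-1}$ & $T^{-\theta}$ & $\kappa/\varepsilon$\\
\textbf{This paper} & $T^{-1}$ & $T^{-\theta/(1-\theta)}$ & $\kappa\log(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Last-iterate guarantees of uncoupled no-regret algorithms, up to constants, for $\varepsilon\le1/N$. The entries for OG are from \citet{coz22} and, for two-player zero-sum games, \citet{wei}. The last two entries for AOG are those implied by its residual bound.}
\label{tab:compare}
\end{table}

\paragraph{Technique.}
Tying a player to a moving anchor by a spring of stiffness $a$ damps oscillations at a rate of order $\min\{a,\kappa^{-2}/a\}$ per round. The best stiffness is thus $1/\kappa$, which is unknown. But if play has been converging at the optimal rate for $T$ rounds, the spring has length about $De^{-T/\kappa}$. Its length reveals the right stiffness, namely $\frac1T\log(D/\text{length})$. Each player applies this rule to her own spring. The players may disagree widely about the stiffness, yet the spring forces form a monotone operator. The joint dynamics are therefore OG on a larger monotone problem, which we analyze with a potential function.

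\section{Preliminaries}

\paragraph{Basic notation.}
Norms are Euclidean. For a closed convex set $\Z$, we write $\Pi_\Z$ for the projection and $N_\Z(z)=\{c:\ip{c,z'-z}\le0\ \forall z'\in\Z\}$ for the normal cone. The projection is non-expansive, and $z=\Pi_\Z[v]$ if and only if $z\in\Z$ and $v-z\in N_\Z(z)$. The \emph{tangent residual} of an operator $W$ on $\Z$ is
\[
r_W(z)=\min_{c\in N_\Z(z)}\nm{W(z)+c}.
\]

\subsection{Monotone Games and Error Bounds}

Player $i\in[N]$ has a compact convex action set $\X^i$ and a loss $\ell^i$ that is convex in her own action. Profiles are written in bold, and $\X=\prod_i\X^i\subseteq\R^n$ has diameter at most $D$. When $\bx$ is played, player $i$ observes $V^i(\bx)=\nabla_{x^i}\ell^i(\bx)$. The game is \emph{$L$-smooth and monotone} if $V=(V^1,\dots,V^N)$ is $L$-Lipschitz on $\X$ and $\ip{V(\bx)-V(\bx'),\bx-\bx'}\ge0$ there.

Write $\rt=r_V$. The set $\X_\star$ of Nash equilibria is the zero set of $\rt$. It is nonempty and compact, and $\ip{V(\bx),\bx-\bx_\star}\ge0$ for all $\bx\in\X$ and $\bx_\star\in\X_\star$. Let $d(\bx)$ be the distance from $\bx$ to $\X_\star$. No player can gain more than $\gap(\bx)=\max_{\bx'\in\X}\ip{V(\bx),\bx-\bx'}$ by deviating from $\bx$, and the Cauchy--Schwarz inequality gives $\gap(\bx)\le D\,\rt(\bx)$.

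\begin{definition}
Let $0<\mu\le L$, $\delta\ge0$ and $0\le\theta<1$. The game is \emph{$(\mu,\delta)$-sharp} if
\[
d(\bx)\le\max\{\rt(\bx)/\mu,\ \delta\}\qquad\text{for all }\bx\in\X .
\]
When $\delta=0$ this is the linear error bound, and we call the game \emph{$\mu$-sharp}. The game satisfies the \emph{$(\mu,\theta)$-H\"older error bound} if $d(\bx)\le D\big(\rt(\bx)/(\mu D)\big)^\theta$ for all $\bx\in\X$.
\end{definition}

The following facts are standard. A proof is in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:eb}
For every $\delta>0$, every smooth monotone game is $(\mu,\delta)$-sharp for some $\mu>0$. A $\mu$-strongly monotone game is $\mu$-sharp. If $V$ is affine and $\X$ is a polytope, as in zero-sum matrix and polymatrix games, then the game is $\mu$-sharp for some $\mu>0$.
\end{proposition}

\subsection{Online Learning and Regret}

A single learner chooses $w_t$ in a compact convex set $\Omega$, suffers a convex loss $f_t(w_t)$, and observes $\nabla f_t(w_t)$. Her regret is $\sum_{t\le T}f_t(w_t)-\min_{x\in\Omega}\sum_{t\le T}f_t(x)$. Her dynamic regret is $\sum_{t\le T}(f_t(w_t)-\min_{x\in\Omega}f_t(x))$. In a game, $\Omega=\X^i$ and $f_t=\ell^i(\cdot,w_t^{-i})$. The symbol $\bw_t$ always denotes the profile played in round $t$. Every gradient that the algorithm uses comes from such a profile.

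\section{No-Regret Learning with Anchors}

\paragraph{Optimism.}
For an operator $W$ on $\Z$, one step of OG \citep{popov,rs13} is
\begin{equation}\label{OG}\tag{OG}
z_{k+\half}=\Pi_\Z[z_k-W(z_{k-\half})],\qquad z_{k+1}=\Pi_\Z[z_k-W(z_{k+\half})].
\end{equation}
The step size is absorbed into $W$, and the half-integer iterates are played.

\paragraph{Fixed anchors.}
AOG takes $W=\eta V$ and adds the pull $(\bx_1-\bx_k)/(k+1)$ inside both projections, following \citet{halpern}. The pull gives the rate $1/T$, and it also prevents anything faster.

\begin{remark}\label{rem:aog}
Suppose that the game has a unique equilibrium $\bx_\star\ne\bx_1$, interior to $\X$. Then the residual of AOG is not $o(1/k)$. Otherwise $\bx_{k+\half}\to\bx_\star$ and $V(\bx_{k+\half})=o(1/k)$. Non-expansiveness gives $\bx_{k+1}-\bx_{k+\half}\to0$, so the projections are eventually inactive. The update then reads $(k+1)(\bx_{k+1}-\bx_1)=k(\bx_k-\bx_1)+o(1)$. This forces $\bx_k\to\bx_1$, a contradiction.
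\end{remark}

\paragraph{Moving anchors.}
In the lagging anchor dynamics of \citet{dahl} and the heavy anchor dynamics of \citet{gadjov}, the action and the anchor attract each other with forces proportional to their distance. This removes the bias of a fixed anchor, but the constants of proportionality have to be tuned to the game. We replace the linear force with a nonlinear one.

\subsection{Elastic Anchor Optimistic Gradient}

Fix $\eta=\frac1{8L}$. We describe two phases from the viewpoint of one player. Each takes a point $x_0\in\Omega$ and a length $m\ge1$, and sets $x_{-\half}=x_0$. It plays the $m+1$ actions $x_{-\half},x_{\half},\dots,x_{m-\half}$ and returns $x_m$. The gradient observed when $x_s$ is played is denoted by $g_s$.

\paragraph{The spring phase.}
Define the spring force by $h(0)=0$ and
\begin{equation}\label{eq:h}
h(u)=\min\Big\{\frac1{16},\ \frac{64}{m}\ln\Big(1+\frac{D}{\nm u}\Big)\Big\}\,u .
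\end{equation}
The player keeps a private anchor $y$, with $y_{-\half}=y_0=x_0$. Writing $h_s=h(x_s-y_s)$, she computes, for $k=0,\dots,m-1$,
\begin{equation}\label{spring}\tag{Spring}
\begin{aligned}
x_{k+\half}&=\Pi_\Omega[x_k-\eta g_{k-\half}-h_{k-\half}], & y_{k+\half}&=y_k+h_{k-\half},\\
x_{k+1}&=\Pi_\Omega[x_k-\eta g_{k+\half}-h_{k+\half}], & y_{k+1}&=y_k+h_{k+\half}.
\end{aligned}
\end{equation}

\paragraph{The Halpern phase.}
This is a variant of AOG. With $b_k=\frac8{k+64}$ she computes, for $k=0,\dots,m-1$,
\begin{equation}\label{halpern}\tag{Halpern}
\begin{aligned}
x_{k+\half}&=\Pi_\Omega[x_k-\eta g_{k-\half}-b_k(x_{k-\half}-x_0)],\\
x_{k+1}&=\Pi_\Omega[x_k-\eta g_{k+\half}-b_k(x_{k+\half}-x_0)].
\end{aligned}
\end{equation}

Algorithm~\ref{alg} alternates the two phases with doubling lengths. As in \citet{cz23}, a local test that never fires in self-play protects the player against an adversary.

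\begin{algorithm}[ht]
\caption{EAOG}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L,D>0$. Play any $w_1\in\Omega$ and set $\xi_0=\Pi_\Omega[w_1-\eta\nabla f_1(w_1)]$.
\FOR{epochs $j=0,1,2,\dots$}
\STATE Run \eqref{spring} from $\xi_j$ with $m=2^j$, and call its output $\xi_j'$.
\STATE Run \eqref{halpern} from $\xi'_j$ with $m=2^j$, and call its output $\xi_{j+1}$.
\ENDFOR
\STATE \textbf{Safeguard, checked after every round $t\ge2$.} If $\nm{w_t-\Pi_\Omega[w_t-\eta\nabla f_t(w_t)]}>2^{15}D/t$, leave the loop for good and run projected online gradient descent. In round $s>t$ use the step size $D/(G_s\sqrt s)$, where $G_s=\max_{s'\le s}\nm{\nabla f_{s'}(w_{s'})}$.
\end{algorithmic}
\end{algorithm}

\section{Regret in the Adversarial Environment}

\begin{theorem}[Optimal Regret]\label{thm:regret}
If $\Omega$ has diameter at most $D$ and all observed gradients have norm at most $G$, then the regret of Algorithm~\ref{alg} is $\cO(DG\sqrt T+LD^2\log T)$.
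\end{theorem}

\begin{proof}
Fix $x\in\Omega$. Let $g=\nabla f_t(w_t)$ and $w^+=\Pi_\Omega[w_t-\eta g]$. Since $w_t-\eta g-w^+\in N_\Omega(w^+)$, we have $\eta\ip{g,w^+-x}\le D\nm{w_t-w^+}$. Hence
\[
f_t(w_t)-f_t(x)\le\ip{g,w_t-x}\le(G+8LD)\nm{w_t-w^+}.
\]
The rounds $t\ge2$ before the safeguard fires therefore contribute at most $2^{15}D(G+8LD)\ln T$. Round $1$ and the round in which it fires contribute at most $DG$ each. Online gradient descent with non-increasing steps $\eta_s$ has regret at most $\frac{D^2}{2\eta_T}+\frac12\sum_s\eta_s\nm{\nabla f_s(w_s)}^2$ \citep{zinkevich}. For our steps this is at most $\frac32DG\sqrt T$.
\end{proof}

\section{Last-Iterate Convergence Rates in Monotone Games}\label{sec:main}

\begin{theorem}[Optimal Rates under Unknown Conditioning]\label{thm:main}
There are universal constants $c,C>0$, and constants $C_\theta$ depending only on $\theta$, with the following property. Let all $N$ players of an $L$-smooth monotone game of diameter at most $D$ run Algorithm~\ref{alg}. Then no safeguard ever fires, and the following hold for every $T\ge2$.
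\begin{itemize}
\item[(a)] $\rt(\bw_T)\le 2^{18}LD/T$. Moreover, $T\,\rt(\bw_T)\to0$ as $T\to\infty$.
\item[(b)] If the game satisfies the $(\mu,\theta)$-H\"older error bound, then
\[
\rt(\bw_T)\le C_\theta\,\mu D\Big(\frac{L}{\mu T}\Big)^{1/(1-\theta)}.
\]
\item[(c)] If the game is $(\mu,\delta)$-sharp and $\tau:=\mu T/L\ge1$, then
\[
\rt(\bw_T)\le C\mu\Big(D\exp\Big(-\frac{c\,\tau^2}{\tau+\ln N}\Big)+\delta\Big).
\]
\end{itemize}
The same bounds, multiplied by $D$, hold for $\gap(\bw_T)$.
\end{theorem}

In a $\mu$-sharp game, part (c) gives the round count stated in the introduction. In particular, $d(\bw_T)\le CDe^{-c\mu T/(2L)}$ once $\tau\ge\max\{1,\ln N\}$. By Proposition~\ref{prop:eb}, part (c) also applies to \emph{every} smooth monotone game: the time needed to reach distance $\cO(\delta)$ is governed by the conditioning outside the $\delta$-neighborhood of $\X_\star$.

\paragraph{A sketch of the proof.}
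Neither phase ever raises the residual by more than a constant factor, so it suffices to study the points $\bxi_j$. An epoch with parameter $m$ turns distance $d$ into residual $\cO(Ld/m)$. This gives (a) and (b).

For (c), say that the play is at \emph{level} $\omega$ if its residual is at most $\mu De^{-\omega}$. At that level all springs are short, so all have stiffness at least of order $\omega/m$. Some may be far too stiff. Those springs are exponentially shorter still, and their total force is negligible. As a result, one epoch multiplies the level by four, provided $\omega(\omega+\ln N)$ is small compared with $(m/\kappa)^2$. That is fast enough to keep pace with the doubling of $m$.

\subsection{Proof of Theorem~\ref{thm:main}}

We analyze the dynamics without the safeguard and check later that it never fires. Put
\[
F=\eta V,\qquad \rho=r_F=\eta\,\rt,\qquad \nu=\eta\mu\le\tfrac18 .
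\]
The operator $F$ is monotone and $\frac18$-Lipschitz.

\paragraph{One step of OG.}
The first lemma is proved in Appendix~\ref{app:main}. Part (i) is a form of the potential inequality of \citet{coz22}, and part (iv) is the usual one-step regret inequality \citep{rs13}.

\begin{lemma}\label{lem:step}
Let $W$ be $\frac14$-Lipschitz on a closed convex set $\Z$, and take one step of \eqref{OG} from $z_k,z_{k-\half}\in\Z$. Let $p_k=z_k-z_{k+\half}$ and $q_k=z_k-z_{k+1}$. For $s\in\{k,k+1\}$ and $z_\star\in\Z$, let
\[
\epsilon_s=\tfrac14\nm{z_s-z_{s-\half}},\qquad P_s=r_W(z_s)^2+2\epsilon_s^2,\qquad E_s(z_\star)=\nm{z_s-z_\star}^2+2\epsilon_s^2 .
\]
Then:
\begin{itemize}
\item[(i)] $P_k-P_{k+1}\ge2\ip{W(z_k)-W(z_{k+1}),q_k}+5\epsilon_{k+1}^2$;
\item[(ii)] $P_{k+1}\le2\nm{q_k}^2+4\epsilon_{k+1}^2$;
\item[(iii)] $r_W(z_{k+\half})^2\le\frac92P_k$;
\item[(iv)] $E_k(z_\star)-E_{k+1}(z_\star)\ge2\ip{W(z_{k+\half}),z_{k+\half}-z_\star}+\frac34\nm{p_k}^2$.
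\end{itemize}
\end{lemma}

\paragraph{The Halpern phase.}
Besides the familiar $1/m$ rate, we need to know that this phase preserves the accuracy already reached.

\begin{lemma}\label{lem:halpern}
If all players run \eqref{halpern} from $\bx_0$, then every played profile $\bx$ has $\rho(\bx)\le6\rho(\bx_0)$, and
\[
\rho(\bx_m)\le\min\Big\{3\rho(\bx_0),\ \frac{32\rho(\bx_0)+48d(\bx_0)}m\Big\}.
\]
\end{lemma}

\begin{proof}
Step $k$ is a step of \eqref{OG} on $\X$ for $W_k(\bx)=F(\bx)+b_k(\bx-\bx_0)$. This operator is $\frac14$-Lipschitz and $b_k$-strongly monotone. Write $r_k=r_{W_k}$ and $B_k=\min\{\rho(\bx_0),2b_kd(\bx_0)\}$. We claim that for all $\bx\in\X$,
\begin{equation}\label{eq:bias}
b_k\nm{\bx-\bx_0}\le r_k(\bx)+B_k,\qquad\text{and hence}\qquad\rho(\bx)\le2r_k(\bx)+B_k .
\end{equation}
Take $c\in N_\X(\bx)$ and $c_0\in N_\X(\bx_0)$. Monotonicity gives
\[
\ip{W_k(\bx)+c-F(\bx_0)-c_0,\ \bx-\bx_0}\ge b_k\nm{\bx-\bx_0}^2,
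\]
so $b_k\nm{\bx-\bx_0}\le r_k(\bx)+\rho(\bx_0)$. For the equilibrium $\bx_\star$ nearest to $\bx_0$,
\[
\ip{W_k(\bx)+c,\ \bx-\bx_\star}\ge b_k\nm{\bx-\bx_\star}\big(\nm{\bx-\bx_\star}-d(\bx_0)\big),
\]
so $b_k\nm{\bx-\bx_\star}\le r_k(\bx)+b_kd(\bx_0)$. The triangle inequality completes the proof of \eqref{eq:bias}.

Let $S_k=(r_k(\bx_k)^2+2\epsilon_k^2)^{1/2}$ and $S_k'=(r_k(\bx_{k+1})^2+2\epsilon_{k+1}^2)^{1/2}$. Then $S_0=\rho(\bx_0)$. Parts (i) and (ii) of Lemma~\ref{lem:step} give $(1+b_k)(S_k')^2\le S_k^2$. Put $K=k+64$, so that $b_k-b_{k+1}=b_k/(K+1)$. By \eqref{eq:bias},
\[
S_{k+1}\le S_k'+(b_k-b_{k+1})\nm{\bx_{k+1}-\bx_0}\le\frac{K+2}{K+1}\sqrt{\frac K{K+8}}\;S_k+\frac{B_k}{K+1}.
\]
Since $(K-1)^2(K+8)-K(K+2)^2=2K^2-19K+8>0$, we obtain
\begin{equation}\label{eq:S}
(K+1)S_{k+1}\le(K-1)S_k+B_k .
\end{equation}
As $B_k\le\rho(\bx_0)$, induction gives $S_k\le\rho(\bx_0)$. By \eqref{eq:bias} and Lemma~\ref{lem:step}(iii), it follows that $\rho(\bx_m)\le3\rho(\bx_0)$ and $\rho(\bx_{k+\half})\le(3\sqrt2+1)\rho(\bx_0)\le6\rho(\bx_0)$.

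Finally, multiply \eqref{eq:S} by $K$, use $KB_k\le16d(\bx_0)$, and telescope:
\[
(m+63)(m+64)S_m\le63\cdot64\,\rho(\bx_0)+16m\,d(\bx_0).
\]
Since $(m+63)(m+64)\ge\max\{252m,m^2\}$, we get $S_m\le16(\rho(\bx_0)+d(\bx_0))/m$. Now apply \eqref{eq:bias} with $B_m\le16d(\bx_0)/m$.
\end{proof}

\paragraph{The spring phase.}
Let $\lambda=64/m$. We use three properties of the force \eqref{eq:h}, proved in Appendix~\ref{app:main}. The second says that short springs are stiff. The third says that very stiff springs exert almost no force.

\begin{lemma}\label{lem:h}
\begin{itemize}
\item[(i)] The map $h$ is monotone and $\frac1{16}$-Lipschitz.
\item[(ii)] If $\omega\ge6$ and $\alpha:=\lambda\omega/2\le\frac1{16}$, then $h$ is $\alpha$-strongly monotone on $\{u:\nm u\le5De^{-\omega}\}$.
\item[(iii)] For all $\beta>0$ and all $u$, $\ \nm{h(u)}^2\le\lambda\beta\ip{h(u),u}+\lambda^2D^2e^{-\beta}$.
\end{itemize}
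\end{lemma}

Let $\Z=\X\times\R^n$ and $\Z_\star=\{(\bx_\star,\bx_\star):\bx_\star\in\X_\star\}$. For $z=(\bx,\by)$ write $\bu=\bx-\by$ and $H(\bu)=(h(u^1),\dots,h(u^N))$. When all players run \eqref{spring}, the points $z_s=(\bx_s,\by_s)$ follow \eqref{OG} on $\Z$ for
\[
W(z)=\big(F(\bx)+H(\bu),\ -H(\bu)\big).
\]
The Lipschitz constant of $W$ is at most $\frac18+2\cdot\frac1{16}=\frac14$. For $z,z'\in\Z$ and $z_\star\in\Z_\star$,
\begin{equation}\label{eq:mono}
\ip{W(z)-W(z'),z-z'}\ge\ip{H(\bu)-H(\bu'),\bu-\bu'}\ge0,\qquad\ip{W(z),z-z_\star}\ge\ip{H(\bu),\bu}\ge0 .
\end{equation}
Also $N_\Z(z)=N_\X(\bx)\times\{0\}$, and the two blocks of $W(z)+(c,0)$ sum to $F(\bx)+c$. Hence
\begin{equation}\label{eq:unlift}
\rho(\bx)^2\le2\,r_W(z)^2 .
\end{equation}
Define $P_k$ as in Lemma~\ref{lem:step}, and put
\[
E_k=\min_{z_\star\in\Z_\star}E_k(z_\star),\qquad Q_k=\ip{H(\bu_{k+\half}),\bu_{k+\half}}\ge0 .
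\]
Then $P_0=\rho(\bx_0)^2$ and $E_0=2d(\bx_0)^2$. Lemma~\ref{lem:step} and \eqref{eq:mono} give
\begin{equation}\label{eq:decrease}
P_{k+1}\le P_k,\qquad E_{k+1}\le E_k-2Q_k-\tfrac34\nm{p_k}^2 .
\end{equation}

\begin{lemma}\label{lem:stable}
If all players run \eqref{spring} from $\bx_0$, then every played profile $\bx$ has $\rho(\bx)\le3\rho(\bx_0)$, and
\[
\rho(\bx_m)\le\min\{\sqrt2\,\rho(\bx_0),\ 6d(\bx_0)\},\qquad d(\bx_m)\le\sqrt2\,d(\bx_0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:unlift}, \eqref{eq:decrease} and Lemma~\ref{lem:step}(iii), we have $\rho(\bx_{k+\half})^2\le9P_0$, $\rho(\bx_m)^2\le2P_1\le2P_0$ and $d(\bx_m)^2\le E_m\le E_0$. Let $z_\star\in\Z_\star$ be nearest to $z_0$. Parts (ii) and (iv) of Lemma~\ref{lem:step} give $P_1\le4E_0(z_\star)+4E_1(z_\star)\le8E_0=16d(\bx_0)^2$. Thus $\rho(\bx_m)^2\le32d(\bx_0)^2$.
\end{proof}

\paragraph{Potential function.}
The next lemma is the heart of the proof. Its potential combines $P_k$ and $E_k$ with a weight that depends on $\mu$. This weight occurs only in the analysis.

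\begin{lemma}\label{lem:contract}
Let the game be $(\mu,\delta)$-sharp, and let all players run \eqref{spring} from $\bx_0$. Put $\sigma=\nu m/64$. Suppose that $\omega\ge6$ satisfies
\[
32\,\omega\,(10\omega+\ln N)\le\sigma^2\qquad\text{and}\qquad\max\{\rho(\bx_0)/\nu,\ \delta\}\le De^{-\omega}.
\]
Then $\rho(\bx_m)\le2\nu De^{-5\omega}+\nu\delta$.
\end{lemma}

\begin{proof}
Set
\[
\alpha=\frac{\lambda\omega}2,\qquad\beta=10\omega+\ln N,\qquad\gamma=\frac{\nu^2}{64},\qquad\zeta=\lambda De^{-5\omega},\qquad\Phi_k=P_k+3\gamma E_k .
\]
Since $\sigma=\nu/\lambda$, the first hypothesis says that $\alpha\lambda\beta\le\gamma$. As $\alpha\le\lambda\beta$, this implies $\alpha\le\nu/8\le\frac1{64}$. Summing Lemma~\ref{lem:h}(iii) over the $N$ players gives
\begin{equation}\label{eq:force}
\alpha\nm{H(\bu_{k+\half})}^2\le\gamma Q_k+\alpha\zeta^2 .
\end{equation}

\emph{All springs are stiff.}
Sharpness and the second hypothesis give $d(\bx_0)\le De^{-\omega}$. By \eqref{eq:decrease}, $\nm{\bu_k}\le\sqrt{2E_k}\le2d(\bx_0)$ and $\nm{p_k}^2\le\frac83d(\bx_0)^2$. Hence $\nm{\bu_{k+\half}}\le\nm{\bu_k}+\sqrt2\nm{p_k}\le5d(\bx_0)$. So Lemma~\ref{lem:h}(ii) applies to every player throughout the phase. With Lemma~\ref{lem:step}(i) and \eqref{eq:mono}, it yields
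\begin{equation}\label{eq:stiff}
Q_k\ge\alpha\nm{\bu_{k+\half}}^2,\qquad P_k-P_{k+1}\ge2\alpha\nm{\bu_k-\bu_{k+1}}^2+5\epsilon_{k+1}^2 .
\end{equation}

\emph{The residual term.}
The $\by$-block of $q_k$ is $-H(\bu_{k+\half})$, and its $\bx$-block is $\bu_k-\bu_{k+1}-H(\bu_{k+\half})$. Thus $\nm{q_k}^2\le2\nm{\bu_k-\bu_{k+1}}^2+3\nm{H(\bu_{k+\half})}^2$. By Lemma~\ref{lem:step}(ii), \eqref{eq:stiff} and \eqref{eq:force},
\[
\tfrac\alpha2P_{k+1}\le2\alpha\nm{\bu_k-\bu_{k+1}}^2+2\alpha\epsilon_{k+1}^2+3\alpha\nm{H(\bu_{k+\half})}^2\le P_k-P_{k+1}+3\gamma Q_k+3\alpha\zeta^2 .
\]
Since $(1+\alpha/2)^{-1}\le1-\alpha/3$, we conclude that
\begin{equation}\label{eq:P}
P_{k+1}\le\big(1-\tfrac\alpha3\big)P_k+3\gamma Q_k+3\alpha\zeta^2 .
\end{equation}

\emph{The distance term.}
Using the equilibrium nearest to $\bx_k$, we get $E_k\le3d(\bx_k)^2+2\nm{\bu_k}^2+2\epsilon_k^2$. Sharpness and \eqref{eq:unlift} give $d(\bx_k)^2\le2r_W(z_k)^2/\nu^2+\delta^2$. Also $\nm{\bu_k}^2\le2\nm{\bu_{k+\half}}^2+4\nm{p_k}^2$. Therefore
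\[
E_k\le\frac6{\nu^2}P_k+3\delta^2+4\nm{\bu_{k+\half}}^2+8\nm{p_k}^2 .
\]
Multiply this by $\alpha/4$, and use \eqref{eq:stiff} and $2\alpha\le\frac34$. Adding the result to the second inequality of \eqref{eq:decrease} gives
\begin{equation}\label{eq:E}
E_{k+1}\le\big(1-\tfrac\alpha4\big)E_k-Q_k+\frac{3\alpha}{2\nu^2}P_k+\frac{3\alpha}4\delta^2 .
\end{equation}

\emph{Combining the two.}
Add $3\gamma$ times \eqref{eq:E} to \eqref{eq:P}. The terms in $Q_k$ cancel. The coefficient of $P_k$ is $1-\frac\alpha3+\frac{9\alpha}{128}\le1-\frac\alpha4$. Hence
\[
\Phi_{k+1}\le\big(1-\tfrac\alpha4\big)\Phi_k+\tfrac\alpha4\big(12\zeta^2+9\gamma\delta^2\big).
\]
We have $\alpha m/4=8\omega$ and $\Phi_0=\rho(\bx_0)^2+6\gamma d(\bx_0)^2\le\frac{35}{32}\nu^2D^2e^{-2\omega}$. Consequently
\[
\rho(\bx_m)^2\le2\Phi_m\le2\Big(\frac{35}{32}+\frac{12}{\sigma^2}\Big)\nu^2D^2e^{-10\omega}+\frac9{32}\nu^2\delta^2\le4\nu^2D^2e^{-10\omega}+\nu^2\delta^2,
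\]
where the last step uses $\sigma^2\ge32\cdot6\cdot60$.
\end{proof}

\paragraph{Proof of part (a).}
Write $\rho_j=\rho(\bxi_j)$. Since $32\cdot6+48\sqrt2\le260$, Lemmas~\ref{lem:halpern} and~\ref{lem:stable} give
\begin{equation}\label{eq:epoch}
\rho_{j+1}\le260\,d(\bxi_j)/2^j .
\end{equation}
Since $\bw_1-F(\bw_1)-\bxi_0\in N_\X(\bxi_0)$, we have $\rho_0\le\frac98D$. Hence
\begin{equation}\label{eq:worst}
\rho_j\le520D/2^j\qquad\text{for all }j\ge0 .
\end{equation}
Epoch $J$ ends in round $2^{J+2}+2J+1\le6\cdot2^J$. For the rest of the proof, let $J$ be the epoch that contains round $T$. Since $6\sqrt2\le9$, the same two lemmas give
\begin{equation}\label{eq:round}
\rho(\bw_T)\le9\rho_J,\qquad2^J\ge T/6 .
\end{equation}
Thus $\rho(\bw_T)\le28080D/T\le2^{15}D/T$, which is the bound in (a).

For any $c\in N_\X(\bw_T)$ we have $\bw_T=\Pi_\X[\bw_T+c]$. By non-expansiveness, $\nm{\bw_T-\Pi_\X[\bw_T-F(\bw_T)]}\le\rho(\bw_T)$. Each player tests one block of this vector, so no safeguard fires.

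Finally, $\rho_j\to0$ implies $d(\bxi_j)\to0$ by Proposition~\ref{prop:eb}. Then \eqref{eq:epoch} gives $2^j\rho_j\to0$, and \eqref{eq:round} gives $T\rho(\bw_T)\to0$.

\paragraph{Proof of part (b).}
Let $\chi=1/(1-\theta)$, $M=260\cdot2^\chi$ and $v_j=\rho_j/(\nu D)$. We show by induction that $v_j\le(M/(\nu2^j))^\chi$. For $j=0$ this follows from \eqref{eq:worst}, because $M\ge520$ and $M/\nu\ge1$. For the inductive step, use \eqref{eq:epoch}, the error bound and $\theta\chi+1=\chi$:
\[
v_{j+1}\le\frac{260\,v_j^\theta}{\nu2^j}\le\frac{260}M\Big(\frac M{\nu2^j}\Big)^{\chi}=\Big(\frac M{\nu2^{j+1}}\Big)^\chi .
\]
By \eqref{eq:round}, part (b) holds with $C_\theta=9(48M)^\chi$.

\paragraph{Proof of part (c).}
For every integer $j$ let $\sigma_j=\nu2^j/64$, and put $\bar\tau=2^{-23}\tau$. By \eqref{eq:round}, $\sigma_J\ge\tau/3072\ge2^{11}\bar\tau$. Define the target level
\[
\Lambda=\min\Big\{\frac{\bar\tau^2}{\bar\tau+\ln N},\ \ln\frac D{6\delta}\Big\},
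\]
where the second entry is $+\infty$ if $\delta=0$. By \eqref{eq:round}, it suffices to prove $\rho_J\le C'\nu De^{-\Lambda}$ for a universal $C'$. Part (c) then follows with $c=2^{-46}$. If $\Lambda\le6$, the claim follows from \eqref{eq:worst} and \eqref{eq:round}, which give $\rho_J\le24960\,\nu D/\tau$.

Suppose that $\Lambda>6$. Since $\Lambda\le\bar\tau$, we have $\Lambda(\Lambda+\ln N)\le\bar\tau^2$. Let $j_0<J$ be the largest integer with $4^{j_0-J}\Lambda\le6$. Define
\[
\omega_{j_0}=6,\qquad\omega_j=4^{j-J}\Lambda\quad(j_0<j\le J).
\]
These levels satisfy $6\le\omega_j\le\Lambda$, $\ \omega_{j+1}\le4\omega_j$ and $\omega_j\le4\cdot4^{j-J}\Lambda$. Therefore, for $j_0\le j\le J$,
\begin{equation}\label{eq:room}
\sigma_j^2=4^{j-J}\sigma_J^2\ge2^{22}\,4^{j-J}\Lambda(\Lambda+\ln N)\ge2^{20}\omega_j(\omega_j+\ln N).
\end{equation}
We show by induction that $\rho_j\le\nu De^{-\omega_j}$ on this range. By \eqref{eq:room}, $\sigma_{j_0}\ge6144$. In particular $j_0>0$, and \eqref{eq:worst} gives
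\[
\rho_{j_0}\le\frac{520\,\nu D}{64\,\sigma_{j_0}}\le\frac{\nu D}{756}\le\nu De^{-6}.
\]
Assume the claim for some $j<J$. By \eqref{eq:room} and $\delta\le De^{-\Lambda}/6$, Lemma~\ref{lem:contract} applies to the spring phase of epoch $j$ with $\omega=\omega_j$. The Halpern phase then multiplies the residual by at most $3$. Thus
\[
\rho_{j+1}\le6\nu De^{-5\omega_j}+3\nu\delta\le\tfrac12\nu De^{-4\omega_j}+\tfrac12\nu De^{-\Lambda}\le\nu De^{-\omega_{j+1}} .
\]
At $j=J$ we obtain $\rho_J\le\nu De^{-\Lambda}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Dynamic Regret}

\begin{theorem}[Individual Dynamic Regret]\label{thm:dynamic}
In the setting of Theorem~\ref{thm:main}, each player's dynamic regret over rounds $2,\dots,T$ is $\cO(LD^2\log T)$. If the game is $\mu$-sharp and $\kappa=L/\mu$, it is $\cO\big(LD^2(1+\log\kappa+\log\log(eN))\big)$, uniformly in $T$.
\end{theorem}

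\begin{proof}
Round $t$ contributes at most $\gap(\bw_t)\le D\,\rt(\bw_t)$. Summing part (a) of Theorem~\ref{thm:main} proves the first claim. For the second, use part (a) up to round $\kappa\ln(eN)$. By part (c), the later rounds contribute at most $\sum_{t\ge1}C\mu D^2e^{-ct/(2\kappa)}=\cO(LD^2)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both results of this section are proved in Appendix~\ref{app:lower}. In the first, \emph{uncoupled} means that a player's action is a function of her own past gradients, the action sets, the parameters $L,D,N,\mu,\theta,T$, and a random seed. The seed may be shared, but it is independent of the game.

\begin{theorem}[Optimality among Uncoupled Dynamics]\label{thm:lower}
Fix any uncoupled dynamics, $L,D>0$, $0<\mu\le L$ and $T\ge1$. In each case below there is an $L$-smooth monotone game with $2T$ players and diameter at most $D$ that has the stated properties.
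\begin{itemize}
\item[(i)] If $\mu\le L/4$: the game is $\mu$-sharp, and $\Ex\,\rt(\bw_T)\ge\frac13\mu De^{-2\mu T/L}$.
\item[(ii)] If $0\le\theta<1$ and $T\ge L/\mu$: the game satisfies the $(\mu,\theta)$-H\"older error bound, and $\Ex\,\rt(\bw_T)\ge\frac15\mu D\big(\frac L{4\mu T}\big)^{1/(1-\theta)}$.
\end{itemize}
\end{theorem}

Thus parts (a) and (b) of Theorem~\ref{thm:main} are tight up to their constants. When $\delta=0$, $N=2T$ and $\tau\ge\ln(2T)$, part (c) gives $C\mu De^{-c\tau/2}$, so its exponent is tight up to a universal factor. For two players and deterministic first-order methods, an $\Omega(\kappa\log\frac1\varepsilon)$ bound was proved by \citet{zhz}.

The second result explains why the algorithm is nonlinear. For $0<\mu\le1$, let $\mathcal G_\mu$ be the game on $[-1,1]^2$ with $\ell^1=-\ell^2=\mu x^1x^2$. It is $1$-smooth and $\frac\mu3$-sharp, with unique equilibrium $0$. Say that dynamics have \emph{fixed coefficients} on a family of games if
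\[
\bw_t=\bw_1-\sum_{s<t}\gamma_{t,s}V(\bw_s)
\]
in every game of the family, where $\bw_1\ne0$ and the reals $\gamma_{t,s}$ do not depend on the game. As long as their projections are inactive, OG, extragradient, AOG and linear moving anchors all have this form. This remains so under any predetermined common schedule of step sizes, averaging and restarts.

\begin{theorem}[Fixed Coefficients Lose a Logarithm]\label{thm:linear}
Let $K\ge2$, and consider dynamics with fixed coefficients on $\{\mathcal G_\mu:1/K\le\mu\le1\}$. For every $T$ there is $\mu\in[1/K,1]$ such that, in $\mathcal G_\mu$,
\[
d(\bw_T)\ge\exp\Big(-\frac{2\mu T}{\ln K}\Big)\,d(\bw_1).
\]
\end{theorem}

By contrast, EAOG satisfies $d(\bw_T)\le CDe^{-c\mu T/6}$ in all of these games once $T\ge3K$. Taking $K$ large and then $T\to\infty$ shows that no rule with fixed coefficients has such a guarantee.

\section{Related Work}

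\paragraph{Worst-case last-iterate rates.}
OG has the tight rate $1/\sqrt T$ in smooth monotone games \citep{gpd,coz22}. Anchoring gives $1/T$ for optimization methods \citep{yoonryu} and for no-regret learning \citep{cz23}. The last paper is the closest to ours, and we take from it the model, the combination of optimism with a fixed anchor, and the idea of a local safeguard. \citet{sedlmayer} obtain $o(1/T)$ with a method that may evaluate the operator outside the feasible set. Lemma~\ref{lem:halpern} treats anchoring as a moving Tikhonov regularization, a viewpoint developed systematically by \citet{chen}.

\paragraph{Learning under error bounds.}
Linear convergence of extragradient under an error bound goes back to \citet{tseng}. \citet{wei} proved the rates for OG listed in Table~\ref{tab:compare}. In the special case of strongly monotone games, OG already needs only $\cO(\kappa\log\frac1\varepsilon)$ rounds \citep{mokhtari}. Our improvement concerns sharp games that lack strong monotonicity, such as matrix games. For these, \citet{lihuang} recently proved local linear convergence of a scale-invariant regret matching method, with a per-round gain that is quadratic in the small singular values.

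\paragraph{Restarts and moving anchors.}
Restarts give accelerated linear rates for matrix games and linear programs \citep{gilpin,applegate,luyang}, and they exploit H\"older growth in minimization and fixed-point problems \citep{roulet,parkryu}. The recursion behind Theorem~\ref{thm:main}(b) is of the kind used in that literature. Those schemes use known parameters, a search over schedules, or a global measure of progress. The adaptive anchor weight of \citet{suh} is likewise computed from the joint iterate. Linear moving anchors are due to \citet{dahl} and \citet{gadjov}, and \citet{abe} reset anchors periodically in monotone games. We have not found the logarithmic spring \eqref{eq:h} in earlier work.

\section{Conclusion and Discussion}

Uncoupled players can keep both guarantees of AOG and also converge at the optimal rate under an error bound that none of them knows. The constants in our analysis are large, and the one in Theorem~\ref{thm:main}(a) is larger than that of \citet{cz23}. We have not tried to optimize them. As in that work, the players share a clock and the bounds $L$ and $D$. Our lower bounds do not show that the term $\ln N$ in part (c) is necessary.

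\paragraph{Open question.}
Can uncoupled dynamics that do not know $\mu$ reach distance $\varepsilon D$ in $\cO(\kappa\log\frac1\varepsilon)$ rounds for all $\varepsilon\le\frac12$, uniformly in the number of players?

\appendix

\section{Missing Proofs in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $p=p_k$ and $q=q_k$. Then $q-p=z_{k+\half}-z_{k+1}$ has norm $4\epsilon_{k+1}$. Let
\[
e=W(z_k)-W(z_{k-\half}),\qquad e'=W(z_{k+1})-W(z_{k+\half}),
\]
so that $\nm e\le\epsilon_k$ and $\nm{e'}\le\epsilon_{k+1}$. Choose $c\in N_\Z(z_k)$ such that $R=W(z_k)+c$ has norm $r_W(z_k)$. The two projections give
\[
c_+:=p-W(z_{k-\half})\in N_\Z(z_{k+\half}),\qquad c':=q-W(z_{k+\half})\in N_\Z(z_{k+1}).
\]
Let $R'=W(z_{k+1})+c'=q+e'$. Then $r_W(z_{k+1})^2\le\nm{R'}^2\le2\nm q^2+2\epsilon_{k+1}^2$, which proves (ii).

\emph{Part (i).} The numbers $\ip{c,p}$, $\ip{c_+,q-p}$ and $-\ip{c',q}$ are nonnegative. Adding them to $\ip{W(z_k)-W(z_{k+1}),q}$ and using $c_+=p-W(z_k)+e$ gives
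\[
\ip{W(z_k)-W(z_{k+1}),q}\le\ip{R,p}-\ip{R',q}+\ip{p,q-p}+\ip{e,q-p}.
\]
The terms on the right satisfy
\begin{align*}
2\ip{R,p}&\le\nm R^2+\nm p^2,& -2\ip{R',q}&=\nm{e'}^2-\nm{R'}^2-\nm q^2,\\
2\ip{p,q-p}&=\nm q^2-\nm p^2-\nm{q-p}^2,& 2\ip{e,q-p}&\le2\epsilon_k^2+\tfrac12\nm{q-p}^2 .
\end{align*}
These four quantities sum to at most $P_k-\nm{R'}^2-7\epsilon_{k+1}^2\le P_k-P_{k+1}-5\epsilon_{k+1}^2$.

\emph{Part (iii).} Since $z_k=\Pi_\Z[z_k+c]$, non-expansiveness gives $\nm p\le\nm{R-e}\le\nm R+\epsilon_k$. Let $\Delta=W(z_{k+\half})-W(z_{k-\half})$, so that $\nm\Delta\le\frac14\nm p+\epsilon_k$. Then
\[
r_W(z_{k+\half})\le\nm{W(z_{k+\half})+c_+}=\nm{p+\Delta}\le\tfrac54\nm R+\tfrac94\epsilon_k .
\]
By Cauchy--Schwarz, the square of the right side is at most $(\frac{25}{16}+\frac{81}{32})P_k\le\frac92P_k$.

\emph{Part (iv).} The inequalities $\ip{c',z_{k+1}-z_\star}\ge0$ and $\ip{c_+,q-p}\ge0$ read
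\begin{align*}
2\ip{W(z_{k+\half}),z_{k+1}-z_\star}&\le\nm{z_k-z_\star}^2-\nm{z_{k+1}-z_\star}^2-\nm q^2,\\
2\ip{W(z_{k-\half}),q-p}&\le\nm q^2-\nm p^2-\nm{q-p}^2 .
\end{align*}
Also $2\ip{\Delta,q-p}\le\frac14\nm p^2+2\epsilon_k^2+\frac34\nm{q-p}^2$. Summing the three inequalities gives
\[
2\ip{W(z_{k+\half}),z_{k+\half}-z_\star}\le E_k(z_\star)-\nm{z_{k+1}-z_\star}^2-4\epsilon_{k+1}^2-\tfrac34\nm p^2,
\]
which implies (iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Let $a(s)=\min\{\frac1{16},\lambda\ln(1+D/s)\}$ and $f(s)=s\,a(s)$, with $f(0)=0$. Then $h=\nabla\phi$ for $\phi(u)=\int_0^{\nm u}f(s)\,ds$. The function $f$ is continuous, and it has a single breakpoint $s_0>0$. Below $s_0$ we have $f'=\frac1{16}$. Above it,
\[
f'(s)=\lambda\Big(\ln\Big(1+\frac Ds\Big)-\frac D{s+D}\Big)\in[0,a(s)],
\]
because $\ln(1+v)\ge v/(1+v)$. Thus $0\le f'\le\frac1{16}$.

\emph{Part (i).} Both $\phi$ and $\frac1{32}\nm\cdot^2-\phi$ are convex nondecreasing functions of the norm, so both are convex. Hence $\nabla\phi$ is monotone and $\frac1{16}$-Lipschitz.

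\emph{Part (ii).} For $s_0<s\le5De^{-\omega}$ we have $f'(s)\ge\lambda(\omega-\ln5-1)\ge\alpha$. For $s<s_0$ we have $f'(s)=\frac1{16}\ge\alpha$. So, on the stated ball, $\phi-\frac\alpha2\nm\cdot^2$ is a convex nondecreasing function of the norm and is therefore convex.

\emph{Part (iii).} Let $s=\nm u>0$. If $a(s)\le\lambda\beta$, then $\nm{h(u)}^2=a(s)\ip{h(u),u}\le\lambda\beta\ip{h(u),u}$. Otherwise $s<\bar s:=D/(e^\beta-1)$. Since $f$ is nondecreasing and $\beta\le2\sinh(\beta/2)$,
\[
\nm{h(u)}\le f(\bar s)\le\frac{\lambda\beta D}{e^\beta-1}\le\lambda De^{-\beta/2}.\qedhere
\]
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the classical tridiagonal instance with one player per coordinate. As in lower bounds for distributed optimization \citep{scaman}, information then travels one link per round.

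Fix $0<\mu'\le L/4$ and $0<D'\le D$, and let $N=2T$. Let $q\in(0,1)$ solve $\frac L4(q^{-1}-q)=\mu'$. Then $\ln\frac1q\le\sinh(\ln\frac1q)=2\mu'/L$. Let $\X^i=[-aq^i,aq^i]$, where $a>0$ is chosen so that the diameter $2a(\sum_{i=1}^Nq^{2i})^{1/2}$ equals $D'$. Define two games by
\[
V^i_\pm(\bx)=\mu'x^i+\tfrac L4(x^{i+1}-x^{i-1}),\qquad\text{with the conventions }x^0=\pm a,\quad x^{N+1}=qx^N .
\]
Each $V^i_\pm$ is the derivative of a loss that is a convex quadratic in $x^i$. The Jacobian of $V_\pm$ is the sum of $\mu'I$, a skew-symmetric matrix of norm at most $L/2$, and a positive semidefinite matrix of norm at most $L/4$. So both games are $L$-smooth and $\mu'$-strongly monotone. The operator $V_\pm$ vanishes at $\bx_\pm=(\pm aq^i)_{i\in[N]}$, and $\rt(\bx)\ge\mu'\nm{\bx-\bx_\pm}$ by Proposition~\ref{prop:eb}.

Run the dynamics in both games with the same seed. For $i\ge2$, the gradient of player $i$ is the same function of $x^{i-1},x^i,x^{i+1}$ in both games. By induction on $t$, player $i$ therefore takes the same action in round $t$ of both games whenever $i>t$. The two profiles $\bw_T^\pm$ thus agree in all coordinates $i>T$, and
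\[
\nm{\bw_T^+-\bx_+}+\nm{\bw_T^--\bx_-}\ge2a\Big(\sum_{i=T+1}^{2T}q^{2i}\Big)^{1/2}\ge\frac{q^TD'}{\sqrt2}.
\]
Taking expectations, one of the two games has $\Ex\,\rt(\bw_T)\ge\frac13\mu'D'e^{-2\mu'T/L}$.

For (i), take $\mu'=\mu$ and $D'=D$. For (ii), take $\mu'=L/(4T)$ and $D'=D(\mu'/\mu)^{\theta/(1-\theta)}$. The H\"older error bound holds because
\[
d(\bx)\le\min\{D',\rt(\bx)/\mu'\}\le(D')^{1-\theta}\big(\rt(\bx)/\mu'\big)^\theta=D\big(\rt(\bx)/(\mu D)\big)^\theta .
\]
The stated bound follows from $\frac13e^{-1/2}\ge\frac15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Identify $\R^2$ with $\mathbb C$, so that $V(\bx)=-\mathrm i\mu\bx$ in $\mathcal G_\mu$. We first verify sharpness. Let $c\in N_\X(\bx)$ attain $\rt(\bx)$. Then $\nm c\le\nm c_1=\ip{c,\bx}=\ip{V(\bx)+c,\bx}\le\sqrt2\,\rt(\bx)$. Hence $\mu\nm\bx=\nm{V(\bx)}\le3\,\rt(\bx)$.

By induction, $\bw_T=p(-\mathrm i\mu)\bw_1$ for a real polynomial $p$ of degree less than $T$ that has $p(0)=1$ and does not depend on $\mu$. So $|p(-\mathrm i\mu)|^2=A(\mu^2)$ for a polynomial $A$ of degree less than $T$ with $A(0)=1$. The polynomial $B(v)=v^TA(1/v)$ is monic of degree $T$.

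Let $\varphi$ be uniform on $[0,\pi/2]$, and set
\[
v=\cos^2\varphi+K^2\sin^2\varphi=\frac{K^2+1}2-\frac{K^2-1}2\cos2\varphi,\qquad\mu=v^{-1/2}\in[1/K,1].
\]
Every complex number can be written as $(z+z^{-1})/2$ with $|z|\ge1$, and Jensen's formula gives
\[
\Ex\ln\Big|\cos2\varphi-\frac{z+z^{-1}}2\Big|=\ln\frac{|z|}2 .
\]
Applied to each linear factor of $B$, this yields $\Ex\ln|B(v)|\ge T\ln\frac{K^2-1}4$. With $z=\frac{K+1}{K-1}$ it yields $\Ex\ln v=\ln\frac{(K+1)^2}4$. Therefore
\[
\Ex\ln A(\mu^2)\ge-T\ln\frac{K+1}{K-1}\ge-\frac{2.2\,T}K,
\]
since $K\ln\frac{K+1}{K-1}$ is decreasing and equals $2\ln3<2.2$ at $K=2$. On the other hand, $\mu\ge1/(1+K\varphi)$, so $\Ex\mu\ge\frac{2\ln K}{\pi K}$. It follows that
\[
\Ex\Big[\ln A(\mu^2)+\frac{4\mu T}{\ln K}\Big]\ge\frac TK\Big(\frac8\pi-2.2\Big)>0 .
\]
Hence some $\mu\in[1/K,1]$ has $A(\mu^2)\ge\exp(-4\mu T/\ln K)$. Taking square roots proves the theorem.
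\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:eb}]
The function $\rt$ is lower semicontinuous, because $V$ is continuous and $N_\X$ has a closed graph. It is positive on the compact set $\{\bx\in\X:d(\bx)\ge\delta\}$, so it is at least some $r_0>0$ there. The first claim holds with $\mu=\min\{L,r_0/D\}$.

In a $\mu$-strongly monotone game, $\ip{V(\bx)+c,\bx-\bx_\star}\ge\mu\nm{\bx-\bx_\star}^2$ for all $c\in N_\X(\bx)$. The second claim follows by Cauchy--Schwarz.

For the third, we use the following theorem of \citet{robinson}. If the graph of a set-valued map $S$ is a finite union of polyhedra and $S(0)\neq\emptyset$, then there are $M,r_0>0$ such that every point of $S(v)$ lies within $M\nm v$ of $S(0)$ whenever $\nm v\le r_0$. The inverse of $V+N_\X$ is such a map, and its value at $0$ is $\X_\star$. So $d(\bx)\le M\,\rt(\bx)$ whenever $\rt(\bx)\le r_0$. Since $d\le D$ everywhere, the claim holds with $\mu=\min\{L,1/M,r_0/D\}$.
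\end{proof}

\end{document}
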